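# Sharp Restart Thresholds for the Global Convergence of a Three–Term Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three–term NPRP method of Dong, Liu, He, Babaie-Kafaki and Ghanbari restarts unless the cosine of the angle between $g_k$ and $g_k-g_{k-1}$ lies in $(0,1-\eta)$. We determine which values of $\eta$ guarantee convergence on functions with a bounded level set and a Lipschitz gradient, for any positive conjugacy parameter. In dimension $n\ge3$, the standard Wolfe line search guarantees $\liminf\|g_k\|=0$ if and only if $\eta\ge1-1/\sqrt2$. Below this value the method can cycle on a coercive polynomial in three variables, from an open set of starting points and with steps of unit length. Above it, $O(\epsilon^{-2})$ iterations suffice to reach $\|g_k\|<\epsilon$. Under either the standard or the strong Wolfe line search, $\lim\|g_k\|=0$ is guaranteed if and only if $\eta\ge1/3$. In dimension two, all these convergence guarantees hold if and only if $\eta>0$.

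**Keywords:** unconstrained optimization, conjugate gradient method, restart, Wolfe conditions, global convergence.

**AMS Subject Classification:** 49M37; 65K05; 90C30.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is continuously differentiable with gradient $g$. We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. A conjugate gradient (CG) method takes steps

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad k=1,2,\dots \tag{1.1}$$

Given $0<\rho<\sigma<1$, the steplength $\alpha_k>0$ is usually required to satisfy the *standard Wolfe conditions*

$$f_{k+1}\le f_k+\rho g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.2}$$

The *strong Wolfe conditions* require in addition that $g_{k+1}^Td_k\le-\sigma g_k^Td_k$.

The Polak–Ribière–Polyak (PRP) method uses $d_k=-g_k+\beta_kd_{k-1}$ with

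$$\beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{1.3}$$

Powell [13] showed that it can cycle with exact line searches. Gilbert and Nocedal [8] proved $\liminf\|g_k\|=0$ for the truncated parameter $\max\{\beta_k,0\}$, assuming (1.2), sufficient descent, a bounded level set and a Lipschitz gradient. Dai et al. [4] showed that the sign restriction and the boundedness cannot be relaxed.

Other remedies change the line search or add restarts. Grippo and Lucidi [9] designed a line search under which every limit point is stationary. Shanno [14] restarted when the angle between $d_k$ and $-g_k$ is too large. Chan–Renous-Legoubin and Royer [1] obtained complexity bounds from restart tests on the slope and the length of $d_k$.

Three–term methods build sufficient descent into the direction; see Zhang, Zhou and Li [15], Cheng [2], and Narushima, Yabe and Ford [12]. Dong et al. [7] combined the directions of [15] and [2] so that the Dai–Liao conjugacy condition [5] also holds, with a parameter $t$. Their NPRP method restarts unless

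$$0<\zeta_k<1-\eta,\qquad \zeta_k=\frac{g_k^Ty_{k-1}}{\|g_k\|\,\|y_{k-1}\|}. \tag{1.4}$$

The upper bound in (1.4) keeps a denominator away from zero. For every $\eta\in(0,1)$, they proved $\liminf\|g_k\|=0$ under the strong Wolfe conditions. Their experiments use $\eta=10^{-5}$, $t=0.8$ and the line search of Hager and Zhang [10], which does not enforce the strong Wolfe conditions.

In this paper we ask how large $\eta$ has to be. Since the test (1.4) does not involve the search direction, one might expect all positive values to give the same guarantees. They do not. For $n\ge3$, $t>0$, and functions with a bounded level set and a Lipschitz gradient, the following conditions are necessary and sufficient (Theorem 7).

| Line search | $\liminf\lVert g_k\rVert=0$ is guaranteed | $\lim\lVert g_k\rVert=0$ is guaranteed |
|---|---|---|
| strong Wolfe | $\eta>0$ | $\eta\ge1/3$ |
| standard Wolfe | $\eta\ge1-1/\sqrt2$ | $\eta\ge1/3$ |

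The thresholds do not depend on $\rho$, $\sigma$ or $t$. Sufficiency in the upper left entry is the theorem of [7]. To our knowledge, the other implications are new.

Our counterexamples follow Powell's idea of iterates that approach a cycle. Mascarenhas [11] developed this idea for other methods, using orthogonal symmetries and interpolation, and Dai [3] obtained a polynomial example for the BFGS method. Recently, Diao [6] gave counterexamples under arbitrary strong Wolfe constants for a class of methods that includes the untruncated Hestenes–Stiefel method. In our examples $\beta_k>0$ whenever it is used, and sufficient descent always holds. In particular, the theorem of Gilbert and Nocedal does not carry over to this three–term method under (1.2).

## 2 Motivation and Properties

In this section we recall the method and explain where the two thresholds come from. Put

$$\theta_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2},\qquad z_k=y_{k-1}-\frac{g_k^Ty_{k-1}}{\|g_k\|^2}g_k,\qquad \xi_k=\frac{\|y_{k-1}\|^2+ts_{k-1}^Tg_{k-1}-g_k^Ty_{k-1}}{\|z_k\|^2},$$

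and let $K$ be the set of indices $k\ge2$ that satisfy (1.4). Since $\|z_k\|^2=(1-\zeta_k^2)\|y_{k-1}\|^2$, the number $\xi_k$ is defined for $k\in K$, even if $\eta=0$. The NPRP direction is

$$d_k=\begin{cases}-g_k,&k\notin K,\\ -g_k+\beta_kd_{k-1}-\theta_ky_{k-1}+\xi_k\theta_kz_k,&k\in K.\end{cases} \tag{2.1}$$

**Algorithm 2.1** (NPRP method [7], with zero stopping tolerance)

**Step 0.** Fix $0<\rho<\sigma<1$, $t\ge0$, $\eta\in[0,1)$ and $x_1\in\mathbb R^n$. Set $k=1$.

**Step 1.** Stop if $g_k=0$. Otherwise compute $d_k$ from (2.1).

**Step 2.** Find $\alpha_k>0$ satisfying (1.2).

**Step 3.** Update $x_k$ by (1.1), increase $k$ by one, and go to Step 1.

We say explicitly when the strong Wolfe conditions are imposed. Statements about limits refer to runs that do not stop.

For $k\in K$, let $P_k$ be the orthogonal projector onto the plane spanned by $g_k$ and $g_{k-1}$. The vectors $g_k$ and $z_k$ form an orthogonal basis of this plane.

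**Lemma 1.** *For any positive steplengths, $g_k^Td_k=-\|g_k\|^2$ for all $k$. If $k\in K$, then*

$$y_{k-1}^Td_k=-tg_k^Ts_{k-1}, \tag{2.2}$$

$$d_k=-g_k+\frac{g_k^Ty_{k-1}-tg_k^Ts_{k-1}}{\|z_k\|^2}\,z_k+\beta_k(I-P_k)d_{k-1}. \tag{2.3}$$

*Proof.* The first identity follows from $\beta_kg_k^Td_{k-1}=\theta_kg_k^Ty_{k-1}$ and $g_k^Tz_k=0$. It gives $y_{k-1}^Td_{k-1}=(1+\theta_k)\|g_{k-1}\|^2$. Together with $y_{k-1}^Tz_k=\|z_k\|^2$, this yields

$$y_{k-1}^Td_k=t\theta_ks_{k-1}^Tg_{k-1}=-tg_k^Ts_{k-1}.$$

These two identities, which are the design conditions of [7], determine $P_kd_k$. The remaining component is read off from (2.1). □

For $\eta>0$, define

$$r_k=\frac{\|g_k\|}{\|g_{k-1}\|},\qquad \tau=\frac{1-\eta}{\sqrt{1-(1-\eta)^2}},\qquad c_\sigma=\max\Big\{1,\frac{\sigma}{1-\sigma}\Big\},$$

and set $C_1=1+2\tau^2$ and $C_2=tc_\sigma\sqrt{2(1+\tau^2)}$.

**Lemma 2.** *Let $\eta>0$ and let the steps satisfy (1.2). For $k\in K$,*

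$$0<\beta_k\le\tau r_k, \tag{2.4}$$

$$\beta_k^2=\zeta_k^2r_k^2(1+2\beta_k-r_k^2)\le\zeta_k^2\big(\beta_k+\tfrac12\big)^2, \tag{2.5}$$

$$\|d_k\|^2\le C_1\|g_k\|^2+C_2^2\|P_ks_{k-1}\|^2+\beta_k^2\big(\|d_{k-1}\|^2-\|P_kd_{k-1}\|^2\big). \tag{2.6}$$

*Proof.* We have $\beta_k=\zeta_kr_k\|y_{k-1}\|/\|g_{k-1}\|$. The vector $z_k$ is the component of $-g_{k-1}$ orthogonal to $g_k$. Hence

$$\sqrt{1-\zeta_k^2}\,\|y_{k-1}\|=\|z_k\|\le\|g_{k-1}\|,$$

which proves (2.4). The identity $\|y_{k-1}\|^2=\|g_{k-1}\|^2-\|g_k\|^2+2g_k^Ty_{k-1}$ gives (2.5).

By descent and (1.2),

$$-\frac{\sigma}{1-\sigma}\,y_{k-1}^Ts_{k-1}\le g_k^Ts_{k-1}\le y_{k-1}^Ts_{k-1}.$$

Therefore

$$|g_k^Ts_{k-1}|\le c_\sigma\|y_{k-1}\|\,\|P_ks_{k-1}\|\le c_\sigma\sqrt{1+\tau^2}\,\|z_k\|\,\|P_ks_{k-1}\|.$$

Also $g_k^Ty_{k-1}\le\tau\|g_k\|\|z_k\|$. The three terms in (2.3) are mutually orthogonal, so (2.6) follows. □

By (2.6), one iteration amplifies $\|d_k\|$ by at most about $\beta_k$, and $\|d_k\|/\|g_k\|$ by at most about $\beta_k/r_k$. By (2.4), the second factor is at most one when $\eta\ge1-1/\sqrt2$, that is, when $g_k$ and $y_{k-1}$ must make an angle of more than $45^\circ$. By (2.5), the first factor is less than one when $\eta\ge1/3$.

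*Remark 1.* Replacing $(f,t)$ by $(\Lambda f,\Lambda t)$ with $\Lambda>0$ multiplies every $d_k$ by $\Lambda$. If the steps $s_k$ are kept, then $K$ and the Wolfe conditions are unchanged. In a counterexample we may therefore assume that $t$ is as small as we wish.

## 3 Convergence Analysis

Let $\Omega=\{x:f(x)\le f_1\}$. We use the following hypotheses.

**Assumption 3.1**

– *Lipschitz assumption:* $f_*=\inf f$ is finite, and $g$ is Lipschitz continuous with constant $L$ on a neighborhood of $\Omega$.

– *Boundedness assumption:* $\Omega$ is bounded.

We first record the known result.

**Theorem 1** ([7, Theorem 5]). *Suppose that Assumption 3.1 holds, $\eta\in(0,1)$, and the steps of Algorithm 2.1 satisfy the strong Wolfe conditions. Then $\liminf\|g_k\|=0$.*

Put $c_k=\|d_k\|/\|g_k\|\ge1$ and $\Delta_k=f_k-f_{k+1}$. From (1.2) we get $\Delta_k\ge\rho\alpha_k\|g_k\|^2$ and $(1-\sigma)\|g_k\|^2\le L\alpha_k\|d_k\|^2$. These give the usual Zoutendijk estimate and a bound on the step:

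$$\Delta_k\ge\frac{\rho(1-\sigma)}{L}\,\frac{\|g_k\|^2}{c_k^2},\qquad \|s_k\|\le\frac{c_k\Delta_k}{\rho\|g_k\|}. \tag{3.1}$$

The next theorem needs neither the strong Wolfe conditions nor a bounded level set.

**Theorem 2.** *Suppose that the Lipschitz assumption holds, and let $\{x_k\}$ be generated by Algorithm 2.1.*

*(a) If $\eta\ge1-1/\sqrt2$, then $\liminf\|g_k\|=0$.*

*(b) If $\eta>1-1/\sqrt2$ and $\|g_k\|\ge\epsilon>0$ for $1\le k\le l$, then*

$$l\le1+\frac{2}{1-\tau}\Big(C_2+\frac{LM^2\log M}{1-\sigma}\Big)\frac{f_1-f_*}{\rho\epsilon^2},\qquad M=\frac{2\sqrt{C_1}}{1-\tau}.$$

*Proof.* Put $h_k=C_2\Delta_k/(\rho\epsilon^2)$, so that $\sum h_k\le C_2(f_1-f_*)/(\rho\epsilon^2)$. Whenever $\|g_{k-1}\|$ and $\|g_k\|$ are at least $\epsilon$, the estimates (2.4), (2.6) and (3.1) give

$$c_k^2\le C_1+(\tau^2+h_{k-1}^2)\,c_{k-1}^2. \tag{3.2}$$

This also holds at a restart, where $c_k=1$.

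(a) Here $\tau\le1$. Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. The product $\Pi=\prod_j(1+h_j^2)$ is finite, and (3.2) gives $c_k^2\le C_1\Pi k$. By (3.1), $\sum\Delta_k=\infty$, which is impossible.

(b) Here $\tau<1$. Let $q=(1+\tau)/2$. For $2\le k\le l$, (3.2) yields

$$c_k\le\sqrt{C_1}+(\tau+h_{k-1})c_{k-1}\le(q+h_{k-1})\max\{c_{k-1},M\}.$$

Let $J$ be the number of indices $k<l$ with $c_k<M$. Take logarithms, sum, and use $c_1=1$, $c_k\ge1$ and $\log x\le x-1$. We obtain

$$0\le\log c_l\le-(l-1)(1-q)+\sum_{k<l}h_k+J\log M.$$

By (3.1), $J\le LM^2(f_1-f_*)/(\rho(1-\sigma)\epsilon^2)$, and the bound follows. □

We now turn to the whole gradient sequence.

**Theorem 3.** *Suppose that Assumption 3.1 holds, and let $\{x_k\}$ be generated by Algorithm 2.1. If $\eta\ge1/3$, or if $n=2$ and $\eta>0$, then $\{d_k\}$ is bounded and $\sum\|g_k\|^4<\infty$. In particular, $g_k\to0$.*

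*Proof.* By (3.1), it suffices to bound $d_k$. Let $D$ be the diameter of $\Omega$ and let $\gamma=\sup_k\|g_k\|<\infty$. If $n=2$, then $P_k=I$, and (2.6) gives $\|d_k\|^2\le C_1\gamma^2+C_2^2D^2$.

Now let $\eta\ge1/3$ and $k\in K$. Then $\zeta_k<2/3$, so $\beta_k<1$ by (2.5). We claim that

$$r_k^2\le5/4\quad\Longrightarrow\quad\beta_k\le0.98. \tag{3.3}$$

Suppose that $r_k^2\le5/4$ and $\beta_k>0.98$. The function $x(1+2\beta_k-x)$ increases on $[0,5/4]$, so (2.5) gives $\frac94\beta_k^2<\frac54(2\beta_k-\frac14)$. This is the inequality $36\beta_k^2-40\beta_k+5<0$, which fails for $\beta_k>0.98$.

Choose $E>0$ with $(1-0.98^2)E^2\ge6C_1\gamma^2+C_2^2D^2$, and set

$$V_k=\|d_k\|^2-5C_1\|g_k\|^2.$$

If $k\notin K$ or $\|d_{k-1}\|<E$, then $V_k\le2E^2$ by (2.1) and (2.6). Suppose instead that $k\in K$ and $\|d_{k-1}\|\ge E$. There are two cases.

If $r_k^2\le5/4$, then (2.6) and (3.3) give

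$$V_k\le C_1\gamma^2+C_2^2D^2+0.98^2\|d_{k-1}\|^2\le\|d_{k-1}\|^2-5C_1\gamma^2\le V_{k-1}.$$

If $r_k^2>5/4$, then $\|g_k\|^2\le5(\|g_k\|^2-\|g_{k-1}\|^2)$. Moreover,

$$C_2\|P_ks_{k-1}\|\le\frac{C_2D}{\|d_{k-1}\|}\|P_kd_{k-1}\|\le\|P_kd_{k-1}\|.$$

Hence (2.6) and $\beta_k<1$ give $\|d_k\|^2\le C_1\|g_k\|^2+\|d_{k-1}\|^2$, and again $V_k\le V_{k-1}$.

By induction $V_k\le2E^2$ for all $k$, so $\{d_k\}$ is bounded. □

*Remark 2.* Let $t=0$ and $\eta>1-1/\sqrt2$. Then (2.4) and (2.6) give $c_k^2\le C_1/(1-\tau^2)$, so $\sum\|g_k\|^2<\infty$ under the Lipschitz assumption. The gap between the two thresholds is thus caused by the Dai–Liao term.

## 4 Counterexamples

In this section we show that the ranges of $\eta$ in Theorems 1, 2(a) and 3 cannot be enlarged, the last one when $t>0$. All the objective functions are smooth and coercive, so they satisfy Assumption 3.1. Auxiliary notation is local to each subsection.

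### 4.1 A stable cycle for $\eta<1-1/\sqrt2$

**Theorem 4.** *Let $0\le\eta<1-1/\sqrt2$ and $t\ge0$. There exist a coercive polynomial $f$ on $\mathbb R^3$ and a nonempty open set $W$ with the following property. For every $x_1\in W$, the iteration (1.1), (2.1) with $\alpha_k=1/\|d_k\|$ never restarts and satisfies*

$$f_{k+1}<f_k+g_k^Ts_k,\qquad g_{k+1}^Ts_k>0\qquad(k\ge1). \tag{4.1}$$

*The iterates approach the vertices of a closed polygon, and $\|g_k\|$ tends to a positive limit.*

The inequalities (4.1) imply (1.2) for all $\rho$ and $\sigma$. So the failure occurs with any standard Wolfe line search that first tries a step of unit length and accepts it when it is admissible.

We begin with the polygon. Choose $\chi\in(0,\pi/2)$ with $1/\sqrt2<\sin\chi<1-\eta$. Let $N$ be a large even integer and $\omega=2\pi/N$. Define $\psi\in(0,\pi/2)$ by $\tan\psi=\cot\chi\sin(\omega/2)$. For $j\in\mathbb Z$, consider the unit vectors

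$$G_j=\big(\cos\chi\cos j\omega,\ \cos\chi\sin j\omega,\ (-1)^j\sin\chi\big),$$

$$U_j=\big(-\cos\psi\sin(j-\tfrac12)\omega,\ \cos\psi\cos(j-\tfrac12)\omega,\ (-1)^{j+1}\sin\psi\big).$$

Their inner products are

$$G_j^TU_l=\cos\chi\cos\psi\,\sin\big((j-l+\tfrac12)\omega\big)-(-1)^{j-l}\sin\chi\sin\psi.$$

Consequently,

$$G_j^TU_j=G_j^TU_{j+1}=0,\qquad \nu:=G_{j+1}^TU_j\in(0,1].$$

The numbers $\kappa=U_j^TU_{j+1}$ and $b=1-G_j^TG_{j+1}$ do not depend on $j$. They tend to $1$ and $2\sin^2\chi$ as $N\to\infty$. We fix $N$ so large that

$$\tfrac12<\kappa<1,\qquad b\kappa^3>1,\qquad\sqrt{b/2}<1-\eta. \tag{4.2}$$

Two consecutive gradients of equal norm whose angle has cosine $1-b$ give $\beta=b$ and $\zeta=\sqrt{b/2}$.

Let $Q$ be the rotation by $\omega$ about the third axis, followed by a change of sign of the third coordinate. Then $U_{j+1}=QU_j$. The points $X_j=(Q-I)^{-1}U_j$ form a closed polygon with $N$ distinct vertices of a common norm $R$, and $X_{j+1}-X_j=U_j$. Near $X_j$ we use the quadratic model

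$$F_j(X_j+e)=G_j^Te\,\big(1+\nu^{-1}G_{j+1}^Te\big).$$

Its Hessian $H_j=\nu^{-1}(G_jG_{j+1}^T+G_{j+1}G_j^T)$ satisfies

$$H_jU_j=G_j,\qquad H_jU_{j+1}=0. \tag{4.3}$$

Fix $\delta_0>0$ so that the closed balls of radius $\delta_0$ about the vertices are disjoint and lie in $\{\|x\|^2<R^2+1\}$. Call $f$ *adapted* if, for all $j$,

$$f(X_j)=0,\qquad\|g(X_j+e)-G_j-H_je\|\le\|e\|^2\quad\text{for }\|e\|\le\delta_0.$$

Finally, fix $\epsilon>0$ with

$$\kappa-2\epsilon\ge\tfrac12,\qquad b\kappa(\kappa-2\epsilon)^2>1,\qquad4\epsilon<\nu(1-\kappa).$$

**Lemma 3.** *There is $\delta>0$ such that the following holds for every adapted $f$, every $t\in[0,1]$, and steps of unit length. Put $e_k=x_k-X_k$ and $a_k=U_k^Te_{k+1}$. Suppose that*

$$0<a_k<\delta,\quad\|e_k\|<3a_k,\quad\|e_{k+1}-a_kU_k\|<\epsilon a_k,\quad\|d_k\|^{-1}<a_k^2. \tag{4.4}$$

*Then (4.4) holds with $k+1$ in place of $k$. Moreover,*

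$$a_{k+1}\le(\kappa+2\epsilon)a_k,\quad k+1\in K,\quad g_{k+1}^Ts_k>0,\quad f_{k+2}<f_{k+1}+g_{k+1}^Ts_{k+1}.$$

*Proof.* Write $a=a_k$. The constants in $O(\cdot)$ depend only on the polygon, and $\delta$ is taken small enough for each of the finitely many estimates below.

We have $g_k=G_k+O(a)$, $g_{k+1}=G_{k+1}+O(a)$ and $s_k=U_k+O(a)$. Hence $k+1\in K$ and $g_{k+1}^Ts_k=\nu+O(a)>0$. Also $\beta_{k+1}=b+O(a)$ and $I-P_{k+1}=U_{k+1}U_{k+1}^T+O(a)$. The first two terms of (2.3) are $O(1)$, so

$$d_{k+1}=\|d_k\|\big(b\kappa U_{k+1}+O(a)\big). \tag{4.5}$$

It follows that $s_{k+1}=U_{k+1}+O(a)$ and $e_{k+2}=O(a)$.

By Lemma 1, the numbers $g_k^Td_k$, $g_{k+1}^Td_{k+1}$ and $g_k^Td_{k+1}$ are $O(1)$. Thus $g_k^Ts_k$, $g_{k+1}^Ts_{k+1}$ and $g_k^Ts_{k+1}$ are $O(a^2)$. On the other hand, $s_l=U_l+e_{l+1}-e_l$, and (4.3) gives

$$g_l^Ts_l=G_l^Te_{l+1}+O(a^2)\qquad(l=k,k+1),$$

$$g_k^Ts_{k+1}=G_k^T(e_{k+2}-e_{k+1})+O(a^2).$$

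Therefore $G_k^Te_{k+2}$ and $G_{k+1}^Te_{k+2}$ are both $O(a^2)$, which means that

$$e_{k+2}=a_{k+1}U_{k+1}+O(a^2). \tag{4.6}$$

Since $\|s_{k+1}\|=1$, we have $U_{k+1}^T(e_{k+2}-e_{k+1})=O(a^2)$. Hence

$$|a_{k+1}-\kappa a|\le\epsilon a+O(a^2)\le2\epsilon a.$$

Together with (4.5), (4.6) and the choice of $\epsilon$, this proves (4.4) for $k+1$.

Finally,

$$f_{k+1}=G_{k+1}^Te_{k+1}+O(a^2)\ge(\nu-\epsilon)a-O(a^2),$$

$$f_{k+2}=\nu a_{k+1}+O(a^2)\le(\nu\kappa+2\epsilon)a+O(a^2).$$

So $f_{k+1}-f_{k+2}\ge\epsilon a-O(a^2)$, which exceeds $|g_{k+1}^Ts_{k+1}|=O(a^2)$. □

*Proof of Theorem 4.* We first take $t=0$ and lead the method from $d_1=-g_1$ into the region (4.4).

*Step 1: The entry point.* For small $a>0$, let $x^*=X_0+aU_{-1}$ and $g^*=\nabla F_0(x^*)$. Let $u=U_0+O(a)$ be the unit vector orthogonal to $G_{-1}$ and $g^*$. Put

$$e'=x^*+u-X_1=aU_{-1}+(u-U_0).$$

Then $G_{-1}^Te'=0$. From $u^Tg^*=0$ and (4.3) we get $G_0^Te'=O(a^2)$. From $\|u\|=1$ we get $U_0^Te'=\kappa a+O(a^2)$. Hence $e'=\kappa aU_0+O(a^2)$, and

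$$F_0(x^*)-F_1(x^*+u)=\nu(1-\kappa)a+O(a^2)>0. \tag{4.7}$$

For small $a$, the first three conditions of (4.4) hold for the pair of points $x^*$, $x^*+u$ at any index divisible by $N$.

*Step 2: The first $m$ iterations.* Let $m$ be a large multiple of $N$. Define $\phi\in(\pi/2,\pi)$ by $\cos\phi=1-b$. For $2\le k\le m$, let $g_k$ be $g^*$ rotated about $u$ through the angle $(k-m)\phi$. Let

$$g_1=\cos\phi\;g_2-\sin\phi\;\|g^*\|u.$$

Consecutive gradients have equal norms and make the angle $\phi$. So $k\in K$ and $\beta_k=b$ for $2\le k\le m$. With $p_k=-(g_k+g_{k-1})/(1+\cos\phi)$, formula (2.3) gives

$$d_1=-g_1,\qquad d_2=p_2,\qquad d_k=p_k+b^{k-2}(u^Tp_2)u\quad(3\le k\le m).$$

All these directions satisfy $u^Td_k>0$. The ratio $g_{k+1}^Td_k/\|g^*\|^2$ equals $-\cos\phi$ for $k=1,2$, and $1-2\cos\phi$ for $3\le k<m$. It is therefore positive.

Set $x_m=x^*$, and define the earlier points by $x_k=x_{k+1}-d_k/\|d_k\|$. They are distinct, because $u^Tx_k$ is strictly increasing in $k$.

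We check that they avoid the balls about the vertices. Since $\|X_0+U_0\|=\|X_0\|$, we have $U_0^TX_0=-1/2$. Hence $\|X_0-iU_0\|^2\ge R^2+2$ for $i\ge1$. Fix an integer $i_0\ge R+1$. For each fixed $i$, $x_{m-i}\to x^*-iu$ as $m\to\infty$. Thus, for small $a$ and then large $m$,

$$\|x_{m-i}\|^2>R^2+1\quad(1\le i\le i_0),\qquad u^Tx_{m-i_0}<-R-1.$$

By the monotonicity of $u^Tx_k$, all of $x_1,\dots,x_{m-1}$ lie outside the balls.

Choose a $C^\infty$ function $\tilde f$ that equals $F_j$ on the ball about $X_j$ and has the gradients $g_k$ at $x_1,\dots,x_{m-1}$. Its values at these points are free. We choose them backwards so that (4.1) holds for $k<m$. As $m\to\infty$, we have $s_m\to u$ and $\|d_m\|\to\infty$. By Step 1, for large $m$ the conditions (4.4) and the first inequality of (4.1) hold at $k=m$.

*Step 3: Passage to a polynomial.* The properties obtained in Step 2 are finitely many strict inequalities. They persist under small changes of $x_1$ and $t$, and under $C^1$-small changes of $\tilde f$ on a large closed ball.

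Approximate $\tilde f$ on this ball by a polynomial in the $C^3$ norm. Add a small Hermite interpolation polynomial, so that the derivatives of order at most two at the vertices agree with those of $\tilde f$. Then add a small positive multiple of $\prod_{j=1}^N\|x-X_j\|^{2l}$, where $l\ge2$ is so large that this term has the highest degree.

If the approximation is close enough, the resulting polynomial is coercive and adapted. It retains the inequalities of Step 2 for all $x_1$ in an open set and all small $t\ge0$. Lemma 3 then applies for every $k\ge m$. It gives (4.1), the absence of restarts, $x_k-X_k\to0$ and $\|g_k\|\to1$. Remark 1 extends the result to any given $t$. □

### 4.2 A nonstationary accumulation point for $\eta<1/3$

In the two remaining examples we construct the iterates and gradients first. We then define

$$f_k=\sum_{j\ge k}|g_j^Ts_j|, \tag{4.8}$$

so that the first inequality of (1.2) holds for every $\rho$. The function is supplied by the following elementary case of Whitney extension.

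**Lemma 4.** *Let $F\in C^\infty(\mathbb R^n)$ and let $\{x_k\}$ be bounded. Suppose that the open balls with centers $x_k$ and radii $\varrho_k>0$ are pairwise disjoint, and that*

$$|f_k-F(x_k)|+\|g_k-\nabla F(x_k)\|=O(\varrho_k^p)\quad\text{for every }p.$$

*Then some coercive $C^\infty$ function has value $f_k$ and gradient $g_k$ at $x_k$ for all $k$.*

*Proof.* Necessarily $\varrho_k\to0$. Let $\Phi$ be a smooth function supported in the open unit ball and equal to one near the origin. Add to $F$ the series

$$\sum_k\Phi\Big(\frac{x-x_k}{\varrho_k}\Big)\Big[f_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big].$$

Its terms have disjoint supports and tend to zero in every $C^p$ norm, so its sum is smooth. A modification outside a large ball makes the function coercive. □

**Theorem 5.** *Let $0\le\eta<1/3$, $t>0$ and $0<\rho<\sigma<1$. There exist a coercive $C^\infty$ function on $\mathbb R^3$ and a run of Algorithm 2.1, satisfying the strong Wolfe conditions, that has a nonstationary accumulation point.*

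*Proof.* Choose $b>1$ so close to one that

$$\frac{2b}{2b+1}<1-\eta,\qquad b<r:=\sqrt{b+1/2}.$$

Fix $1<b_-<b<b_+<r$. Define $\phi\in(\pi/3,\pi/2)$ by $\cos\phi=1/(2r)$. Let $u=(0,0,1)$ and

$$G_i=r^{-i}(\cos\vartheta_i,\sin\vartheta_i,0),\qquad(\vartheta_0,\vartheta_1,\dots)=(0,\phi,2\phi,3\phi,2\phi,3\phi,\dots).$$

Passing from the gradient $G_{i+1}$ to $G_i$ gives $\beta=b$ and $\zeta=2b/(2b+1)$. There is also $c>0$ with $G_i^TG_0\le-cr^{-i}$ for all $i\ge2$.

We call $u^Tx$ the height of $x$, and write $\bar x$ for its horizontal part. The run consists of blocks $m=m_0,m_0+1,\dots$, where $m_0$ is large. Block $m$ has iterates labelled $(m,*),(m,m),(m,m-1),\dots,(m,0)$, in this order. Their heights are prescribed as

$$u^Tx_{m,*}=3+\frac1m,\qquad u^Tx_{m,i}=\frac1{i+1+1/m}.$$

These heights determine the steplengths. With $\mu_m=e^{-\sqrt m}$, we set

$$g_{m,*}=2r^{-m}u-\mu_mG_m,\qquad g_{m,m}=G_m.$$

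For $i<m$, let $g_{m,i}$ be the orthogonal projection of $G_i$ onto the plane orthogonal to $d_{m,i+1}$.

*Step 1: The Dai–Liao term creates a long direction.* Assume that $d_{m,*}=-g_{m,*}$. This holds in the first block, and Step 3 verifies it for the others. The step lowers the height by some $\ell\in(2,4)$, so

$$s_{m,*}=-\ell u+\tfrac12\ell\mu_mr^mG_m.$$

We have $g_{m,m}^Td_{m,*}=\mu_mr^{-2m}$ and $\|g_{m,*}\|^2\ge4r^{-2m}$. So the strong curvature condition holds. At $(m,m)$ the cosine $\zeta$ is close to $1/\sqrt5<2/3$, so there is no restart. Also $z=-2r^{-m}u$, and (2.3) gives

$$d_{m,m}=-G_m+\Big(\frac{t\ell\mu_m}4-\frac{(1+\mu_m)r^{-m}}2\Big)u.$$

Thus $u^Td_{m,m}\ge t\mu_m/4$ and $\|d_{m,m}\|\le1$.

*Step 2: The gradient and the direction grow together.* Put

$$C=(1-b_+/r)^{-1},\qquad\epsilon_m=\frac{4Cb_-^{-m}}{t\mu_m}.$$

Note that $\epsilon_m$ decays exponentially. We show by downward induction on $i$ that

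$$u^Td_{m,i}>0,\quad\|\bar d_{m,i}\|\le Cr^{-i},\quad\|d_{m,i}\|\ge\tfrac14t\mu_mb_-^{m-i},\quad\|g_{m,i}-G_i\|\le\epsilon_mr^{-i}. \tag{4.9}$$

Since $b_-<r$, these bounds imply

$$\max\{\|\bar d_{m,i}\|,\|g_{m,i}\|\}\le Cr^{-i}\le\epsilon_m\|d_{m,i}\|. \tag{4.10}$$

The case $i=m$ is Step 1. Suppose that (4.9) holds for $i+1$. As $G_i$ is horizontal, (4.10) gives $\|g_{m,i}-G_i\|\le\epsilon_mr^{-i}$. Both $\beta$ and $\zeta$ are invariant under a common scaling and rotation of the two gradients. Hence, uniformly in $i$, there is no restart at $(m,i)$ and $\beta\in[b_-,b_+]$.

By construction $g_{m,i}^Td_{m,i+1}=0$. So the strong curvature condition holds, and

$$d_{m,i}=-g_{m,i}+\beta d_{m,i+1}$$

is an orthogonal sum. This gives $\|d_{m,i}\|\ge b_-\|d_{m,i+1}\|$ and

$$\|\bar d_{m,i}\|\le r^{-i}+b_+Cr^{-i-1}=Cr^{-i}.$$

By (4.10), $u^Td_{m,i}\ge(\sqrt{1-\epsilon_m^2}-r\epsilon_m)\|d_{m,i+1}\|>0$. This proves (4.9). The same recurrence yields $\|d_{m,0}\|\le C+b_+^m$.

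*Step 3: The next block begins with a restart.* We have $\|g_{m,0}\|\to1$ and

$$|g_{m+1,*}^Td_{m,0}|\le3r^{-m-1}(C+b_+^m)\to0.$$

So the strong curvature condition holds for the last step of block $m$. Since $\epsilon_m$ and $r^{-m}$ are $o(\mu_{m+1})$,

$$g_{m+1,*}^Tg_{m,0}\ge r^{-m-1}(c\mu_{m+1}-3\epsilon_m)>9r^{-2m-2}\ge\|g_{m+1,*}\|^2.$$

Thus $\zeta<0$ at $(m+1,*)$, and the method restarts there.

*Step 4: The objective function.* By Step 1 and (4.10), the horizontal distance travelled in block $m$ is $O(\mu_m+\epsilon_m)$. The sum of $|g_j^Ts_j|$ over the block is $O(r^{-m}+\epsilon_m)$. Translate the run horizontally so that $\bar x_k\to0$. Then, in block $m$, both $\bar x_k$ and the values (4.8) are $O(m^{-p})$ for every $p$.

Let $\Psi$ be smooth, supported in $(3/4,7/4)$, and equal to one on a neighborhood of $[1,3/2]$. Define

$$\Gamma(h)=\sum_{i\ge0}\Psi(1/h-i)G_i\quad(h>0),\qquad\Gamma(h)=0\quad(h\le0).$$

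The terms have disjoint supports, and their derivatives of any fixed order decay exponentially in $i$. So $\Gamma$ is smooth.

The function $F(x)=\Gamma(u^Tx)^Tx$ equals $G_i^T\bar x$ near $x_{m,i}$, and it vanishes near $x_{m,*}$. Its values and gradients therefore match the data of block $m$ up to $O(m^{-p})$ for every $p$. Each height in block $m$ differs from all the other heights by at least $c'm^{-4}$, for some $c'>0$. Hence Lemma 4 applies with radii $c'm^{-4}/2$.

Finally, $x_{m,0}\to u$ and $g_{m,0}\to G_0\ne0$. □

### 4.3 Failure without the upper bound on $\zeta_k$

**Theorem 6.** *Let $\eta=0$, $t\ge0$ and $0<\rho<\sigma<1$. There exist a coercive $C^\infty$ function on $\mathbb R^2$ and a run of Algorithm 2.1, satisfying the strong Wolfe conditions, that never restarts and has $\inf_k\|g_k\|>0$.*

*Proof.* By Remark 1, we may assume $t\le1/3$. Put $\lambda=\sigma/2$ and $p_k=2\cos(k\pi/2)+1/k$. We prescribe the step lengths

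$$\|s_1\|=1,\qquad\|s_k\|=|p_{k+1}-p_k|\le3\quad(k\ge2),$$

and start with any unit vector $g_1$.

Suppose that $k$ is odd, that $\|g_k\|=1$, and that $d_k$ has been constructed. Then $t|g_k^Ts_k|\le1$. Let $v$ be $g_k$ rotated by $+90^\circ$ if $k\equiv1\pmod4$, and by $-90^\circ$ otherwise. Set

$$g_{k+1}=-\lambda g_k-\epsilon v,$$

and consider $\epsilon\downarrow0$. Then $g_{k+1}^Td_k\to\lambda<\sigma$ and $g_{k+1}^Ty_k\to\lambda(1+\lambda)>0$. The two gradients are linearly independent. So, for small $\epsilon$, the strong curvature condition holds and $k+1\in K$.

By Lemma 1, $g_k^Td_{k+1}$ stays bounded, while

$$\epsilon v^Td_{k+1}=(1+\lambda)\|g_{k+1}\|^2-\lambda tg_{k+1}^Ts_k\ \longrightarrow\ \lambda^2\big(1+\lambda-t|g_k^Ts_k|\big)>0.$$

Thus $\|d_{k+1}\|\to\infty$ and $d_{k+1}/\|d_{k+1}\|\to v$.

Let $g_{k+2}$ be the unit vector orthogonal to $d_{k+1}$ that is nearest to $g_k$. Then $g_{k+2}\to g_k$ and $\beta_{k+2}\to(1+\lambda)/\lambda^2>0$. The vectors $g_{k+1}$ and $g_{k+2}$ are independent, because only the second is orthogonal to $d_{k+1}$. So $k+2\in K$ and

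$$d_{k+2}=-g_{k+2}+\beta_{k+2}d_{k+1}.$$

Again $\|d_{k+2}\|\to\infty$ and $d_{k+2}/\|d_{k+2}\|\to v$.

Fix a small $\delta>0$. At each odd $k$, choose $\epsilon$ so small that all of

$$\epsilon,\qquad\|g_{k+2}-g_k\|,\qquad\|d_l\|^{-1},\qquad\big\|d_l/\|d_l\|-v\big\|\qquad(l=k+1,k+2)$$

are at most $\delta2^{-k}$. The gradients of odd index then converge to a unit vector $w$. Let $u$ be $w$ rotated by $+90^\circ$.

The signs of $p_{k+1}-p_k$ for $k\ge2$ are $+,+,-,-,\dots$, which agrees with the choice of $v$. After a translation we therefore have, for $k\ge2$,

$$x_k=p_ku+O(\delta2^{-k}),\qquad g_k=\begin{cases}w+O(\delta2^{-k}),&k\text{ odd},\\-\lambda w+O(\delta2^{-k}),&k\text{ even}.\end{cases}$$

The values (4.8) are $O(2^{-k})$.

Take $F(x)=\Gamma(u^Tx)\,w^Tx$, where $\Gamma$ is smooth, equals $1$ on $[-1/2,1/2]$, and equals $-\lambda$ outside $(-1,1)$. We have $|p_k-p_l|\ge1/(k(k+1))$ for $l>k\ge2$, and $w^Tx_1=1+O(\delta)$. So, for small $\delta$, Lemma 4 applies with radii proportional to $k^{-2}$. By construction $\|g_k\|\ge\lambda$ for all $k$. □

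### 4.4 The complete classification

**Theorem 7.** *Fix $t>0$, $0<\rho<\sigma<1$ and $\eta\in[0,1)$. Say that a conclusion is guaranteed in $\mathbb R^n$ if it holds for every $f$ and $x_1$ satisfying Assumption 3.1 and for every infinite run of Algorithm 2.1 with the stated line search. For $n\ge3$:*

*(i) under the strong Wolfe conditions, $\liminf\|g_k\|=0$ is guaranteed if and only if $\eta>0$;*

*(ii) under the standard Wolfe conditions, $\liminf\|g_k\|=0$ is guaranteed if and only if $\eta\ge1-1/\sqrt2$;*

*(iii) under either set of conditions, $\lim\|g_k\|=0$ is guaranteed if and only if $\eta\ge1/3$.*

*For $n=2$, each of these conclusions is guaranteed if and only if $\eta>0$.*

*Proof.* Any counterexample extends to higher dimensions: add the squares of the new variables to $f$, and start these variables at zero. Now (i) follows from Theorems 1 and 6, (ii) from Theorems 2 and 4, and (iii) from Theorems 3 and 5. The case $n=2$ follows from Theorems 3 and 6. □

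## 5 Conclusions

We have determined the values of the restart parameter for which the NPRP method with $t>0$ is globally convergent under Assumption 3.1. In dimension at least three, the standard Wolfe conditions suffice exactly when $\eta\ge1-1/\sqrt2$, and the whole gradient sequence must tend to zero exactly when $\eta\ge1/3$. For $\eta>1-1/\sqrt2$, the method has the $O(\epsilon^{-2})$ iteration bound of steepest descent, even without a bounded level set.

These are worst–case statements in exact arithmetic. A large $\eta$ causes restarts that a small one avoids, and we do not claim that it is faster in practice. For a small value such as $\eta=10^{-5}$, however, the strong Wolfe conditions in Theorem 1 cannot be replaced by the standard ones, and the lower limit cannot be replaced by a limit.
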